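# Exact Bayesian Simple Regret for Arbitrary Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster runs $T$ adaptive experiments in a regular parametric model and then takes a decision from an arbitrary compact set. We prove that the optimal Bayesian simple regret is $C_{\rm opt}/T+o(1/T)$, and we identify $C_{\rm opt}$. No margin, uniqueness or curvature condition is imposed on the optimal decision. The constant is the integral of the prior density against a measure built from the distributional Hessian of the value function. One two-stage algorithm attains it for all continuous priors simultaneously. Special cases include best arm identification, linear and combinatorial pure exploration, policy learning, and episodic reinforcement learning. We also find the exact constant when the forecaster may stop early: stopping removes precisely the singular part of the measure.

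## 1 Introduction

A forecaster has $T$ samples with which to learn about a parameter $\theta\in\Theta\subset\mathbb R^p$. In round $t$ it picks an arm $I(t)\in\mathcal I$, adaptively and possibly at random, and observes $X(t)\sim P_{I(t),\theta}$. It then commits to a decision $J(T)\in\mathcal D$, whose payoff is $u(J(T),\theta)$. Write
$$v(\theta)=\max_{a\in\mathcal D}u(a,\theta),\qquad \ell(a,\theta)=v(\theta)-u(a,\theta),\qquad \mathcal D^*(\theta)=\{a:\ell(a,\theta)=0\}.$$
The simple regret, and its Bayesian version under a prior density $h$, are
$$\mathrm R_\theta(T)=\mathbb E_\theta[\ell(J(T),\theta)],\qquad \mathrm R_h(T)=\int_\Theta \mathrm R_\theta(T)\,h(\theta)\,d\theta .$$

Best arm identification is the case $\mathcal I=\mathcal D=\{1,\dots,K\}$ and $u(a,\theta)=\theta_a$. For Bernoulli arms, Komiyama, Ariu, Kato and Qin (2021) proved that the optimal $\mathrm R_h(T)$ has order $1/T$. They located its constant within a factor $4.8$ and conjectured that their upper bound is tight. Their analysis rests on the fact that, to first order, only ties between two arms matter.

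In many experiments the decision is not an arm. It may be a route, a price, a targeting rule or a control policy. The optimal decision can then jump, vary smoothly, fail to be unique, or change on a fractal set. We show that a single formula gives the optimal Bayesian simple regret in all these cases.

### 1.1 Regularity conditions

All derivatives are with respect to $\theta$.

**Assumption 1** (Prior and payoff). The set $\Theta$ is bounded, open and convex, and $h$ is continuous on its closure $\bar\Theta$. The set $\mathcal D$ is a compact metric space, and $u,\nabla u,\nabla^2u$ are jointly continuous on $\mathcal D\times\bar\Theta$.

**Assumption 2** (Regular arms). The set $\mathcal I$ is a compact metric space, and the $P_{i,\theta}$ have jointly measurable densities $p_{i,\theta}$.

(a) At each $\theta\in\Theta$ there are scores $s_i$ such that
$$\sup_i\int\big(\sqrt{p_{i,\theta+d}}-\sqrt{p_{i,\theta}}-\tfrac12d^\top s_i\sqrt{p_{i,\theta}}\big)^2=o(|d|^2),$$
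and $|s_i|^2$ is uniformly integrable over $i$. The Fisher information $F_i(\theta)=\mathbb E_{i,\theta}[s_is_i^\top]$ is jointly continuous on $\mathcal I\times\Theta$.

(b) There is a finite set $\mathcal I_0\subset\mathcal I$ with the following property. Call a finitely supported probability $w$ on $\mathcal I$ a *design* if it charges every arm of $\mathcal I_0$, and put $F_w=\sum_iw_iF_i$. For every design, $F_w(\theta)$ is invertible, and there are estimators $\bar\theta_n\in\bar\Theta$, based on $\lfloor nw_i\rfloor$ draws of each arm $i$, such that
$$\sup_{n,\theta}\mathbb E_\theta|\sqrt n(\bar\theta_n-\theta)|^{p+3}<\infty$$
and $\sqrt n(\bar\theta_n-\theta_n)\Rightarrow N(0,F_w(\theta)^{-1})$ under $\theta_n$ whenever $\theta_n\to\theta\in\Theta$.

**Remark 1** (Scope). Part (b) says that classical efficient estimation works for non-adaptive designs. Assumption 2 holds for Bernoulli arms on $(0,1)^K$, with empirical means as estimators. It also holds for smooth identifiable submodels of exponential families (Lemma 14).

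**Example 1** (A payoff excluded by Assumption 1). For $u(a,\theta)=-|a-\theta|$ with Gaussian observations, the regret has order $T^{-1/2}$. Some smoothness of each payoff in $\theta$ is therefore necessary. We assume no further smoothness of $v$ or of the maximizer.

### 1.2 Main results

Fix $\Lambda>\sup\|\nabla^2u\|$. Then $f=v+\Lambda|\theta|^2/2$ is convex, so the distributional Hessian of $v$ is a matrix-valued measure. By the theorems of Alexandrov and Alberti (Proposition 11), it has the form
$$D^2v=\nabla^2v(\theta)\,d\theta+\xi(\theta)\xi(\theta)^\top\sigma(d\theta).$$
Here $\nabla^2v$ is the second-order Taylor coefficient, which exists almost everywhere. The measure $\sigma$ is finite and singular with respect to Lebesgue measure, and $|\xi|=1$.

Put $H(a,\theta)=\nabla^2v(\theta)-\nabla^2u(a,\theta)$. This matrix is positive semidefinite for $a\in\mathcal D^*(\theta)$, because $\ell(a,\cdot)$ is then minimized at $\theta$. For positive semidefinite $A$, let
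$$V_\theta(A)=\inf_{\text{designs }w}\operatorname{tr}\big(F_w(\theta)^{-1}A\big).$$
We define the *regret measure* by
$$\Gamma(d\theta)=\gamma(\theta)\,d\theta+\tfrac12V_\theta(\xi\xi^\top)\,\sigma(d\theta),\qquad \gamma(\theta)=\tfrac12\min_{a\in\mathcal D^*(\theta)}V_\theta\big(H(a,\theta)\big).\tag{1}$$
It is finite and does not involve the prior. Our main result, proved in Theorems 1 and 5, is that under Assumptions 1 and 2
$$\boxed{\ \inf_{\text{algorithms}}\mathrm R_h(T)=\frac{C_{\rm opt}}T+o\Big(\frac1T\Big),\qquad C_{\rm opt}=\int_\Theta h\,d\Gamma .\ }\tag{2}$$

One prior-free algorithm attains (2) for every $h$: its rescaled regret $T\,\mathrm R_\theta(T)\,d\theta$ converges weakly to $\Gamma$. Fixed-budget problems therefore have an instance-dependent complexity attained by a single algorithm, provided that the complexity is allowed to be a measure. Table 1 compares (2) with earlier results.

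*Table 1: Decision problems covered by (2).*

| Problem | $\Gamma$ | Earlier results |
|---|---|---|
| Best arm identification | on two-way ties | factor 4.8 (Komiyama et al., 2021); matching constants reported by Kato (2025) |
| Smooth optimal decision | absolutely continuous | optimal design (Chernoff, 1953; Wagenmaker et al., 2021) |
| Linear bandits, reinforcement learning | on two-way ties | $O(T^{-1/2})$ up to logarithms (Russo and Van Roy, 2018; Osband et al., 2013) |
| Arbitrary decisions | may also have a Cantor part | none known to us |

### 1.3 Intuitive derivation of the bound

This section is heuristic. Suppose that $u$ is linear in $\theta$. The best decision then earns $v(\hat\theta)$, where $\hat\theta$ is the posterior mean, so the regret is the Jensen gap $\mathbb E\,v(\theta)-\mathbb E\,v(\hat\theta)$.

Under a design $w$, the error $\theta-\hat\theta$ has covariance about $F_w^{-1}/T$. A second-order expansion of $v$ fails at a kink, but it becomes valid after averaging over the prior. It gives
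$$\frac1{2T}\int h\,\operatorname{tr}\big(F_w^{-1}D^2v\big).$$
A short pilot experiment locates $\theta$, so $w$ can be optimized under the integral sign. This leads to (1).

The harder question is why further adaptation, at the scale $T^{-1/2}$, cannot exploit the fine structure of $D^2v$. There are two reasons.

- At almost every point, $v$ looks quadratic. The loss then depends on the posterior only through its covariance.
- On the singular part, $v$ bends in a single direction $\xi$. The decision is then a mixture of one-sided tests about $\xi^\top\theta$, and one design is best for all of them.

### 1.4 Related work

**Bayesian best arm identification.** Komiyama et al. (2021) gave a simple-regret counterpart of the theorem of Lai (1987) on Bayesian cumulative regret. Our algorithm keeps their two-stage format. Atsidakou et al. (2022) give finite-sample bounds on the Bayesian error probability. Kato (2025) reports matching constants for unstructured arms, and we do not claim that special case as new.

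**Fixed-budget optimality.** For error exponents, algorithms must trade off instances against one another (Komiyama et al., 2022; Degenne, 2023; Goldberger, 2026). Qin and Russo (2024) develop a sharp theory with adaptive stopping and point out that none exists for a predetermined length. Formula (2) supplies one for Bayesian simple regret.

**Optimal design.** The criterion $V_\theta$ is due to Elfving (1952) and Chernoff (1953). Its Bayesian version for quadratic loss is classical (Chaloner and Verdinelli, 1995). Wagenmaker et al. (2021) show that it governs smooth decision problems in linear dynamical systems. In a Gaussian model with a scalar payoff-relevant state, Liang et al. (2022) give conditions under which optimal sampling does not depend on the decision problem. Our singular part behaves in the same way.

**Asymptotic decision theory.** Hirano and Porter (2009) analyze binary treatment rules in local Gaussian limits, and Armstrong (2022) gives local likelihood expansions for adaptive designs. Pointwise fast rates for plug-in decisions are usually obtained from margin conditions (Hu et al., 2022).

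**Techniques.** The representation of a convex loss as a mixture of threshold losses is familiar from Schervish (1989). Our upper bound resembles the nonlocal formulas for total variation of Bourgain et al. (2001) and Dávila (2002). Lemma 13 is a martingale version of Le Cam's standard argument (van der Vaart, 1998, Theorem 7.2).

## 2 Proposed Algorithm: Two-Stage Curvature Design

Throughout, $\epsilon=T^{-1/2}$.

### 2.1 Two-stage procedure

Let $a(\theta)\in\mathcal D^*(\theta)$ be a Borel selection that attains the minimum in (1) almost everywhere. It exists by Lemma 12 and the measurable maximum theorem. Define
$$\mathsf H(d\theta)=D^2v(d\theta)-\nabla^2u(a(\theta),\theta)\,d\theta,\qquad \Gamma_w(d\theta)=\tfrac12\operatorname{tr}\big(F_w(\theta)^{-1}\mathsf H(d\theta)\big).$$
The measure $\mathsf H$ is positive semidefinite. Assumption 2(b) and Fatou's lemma show that $F_w^{-1}$ is bounded on $\Theta$, so $\Gamma_w$ is finite. Clearly $\Gamma_w\ge\Gamma$.

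Partition $\bar\Theta$ into cells by a cubic grid of side $r$. Shift the grid so that its hyperplanes are $\sigma$-null, which holds for almost every shift. For each cell $Q$, choose a design $w_Q$ such that
$$\sum_Q\Gamma_{w_Q}(Q)\le\sum_Q\inf_w\Gamma_w(Q)+r.$$
Finally, fix a continuous probability density $g$ with compact support in $\Theta$.

> **Algorithm 1** (Two-stage curvature design). *Input:* $T$ and $r,\delta\in(0,1]$.
>
> 1. Spend $\lceil\sqrt T\rceil$ rounds on the uniform design on $\mathcal I_0$. Let $Q$ be the cell containing the resulting estimate.
> 2. Spend the remaining rounds on $w_Q$. Let $\bar\theta$ be the estimator of Assumption 2(b) computed from these rounds.
> 3. Draw $U\sim g$ and set $\hat\theta=(1-\delta\epsilon)\bar\theta+\delta\epsilon U$.
> 4. Return $J(T)=a(\hat\theta)$.

Step 3 gives $\hat\theta$ a density. This matters because $a(\cdot)$ is only measurable, while $\bar\theta$ may live on a lattice.

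### 2.2 Regret analysis

**Theorem 1** (Upper bound). Under Assumptions 1 and 2, for every $\eta>0$ there are $r,\delta$ such that Algorithm 1 satisfies, for every continuous prior density $h$,
$$\lim_{T\to\infty}T\,\mathrm R_h(T)\le\int h\,d\Gamma+\eta\|h\|_\infty .$$
Moreover, there are sequences $r_T,\delta_T$, independent of $h$, for which $T\,\mathrm R_h(T)\to\int h\,d\Gamma$.

The proof uses three lemmas, which are proved in Appendix B. Let $B(\theta,x)=v(\theta)-v(x)-\nabla v(x)^\top(\theta-x)$, which is defined for almost every $x$.

**Lemma 2** (Piecewise constant designs suffice). As $r\to0$, $\ \sum_Q\inf_w\Gamma_w(Q)\to\Gamma(\Theta)$.

**Lemma 3** (Averaged Taylor formula). Let $d\in\mathbb R^p$, and let $\varphi$ be a bounded Borel function that vanishes unless both $\theta$ and $\theta+d$ lie in $\Theta$. Then
$$\int\varphi(\theta)B(\theta,\theta+d)\,d\theta=\int_0^1t\int\varphi(x-td)\,d^\top D^2v(dx)\,d\ \,dt .$$

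**Lemma 4** (Density of the error). Fix $r$ and $\delta$. Under $\theta$, the vector $(\hat\theta-\theta)/\epsilon$ has a density $k_T(\theta,z)$ with the following properties.

(i) It vanishes unless $\theta+\epsilon z\in\Theta$, and $k_T(\theta,z)\le C(1+|z|)^{-p-3}$ uniformly in $T$ and $\theta$.

(ii) Let $x\in\Theta$ be interior to the cell $Q$, and let $\theta_T\to x$. Then $k_T(\theta_T,z)\to k(x,z)$, where $k(x,\cdot)$ is the density of $G+\delta(U-x)$ and $G\sim N(0,F_{w_Q}(x)^{-1})$ is independent of $U$.

*Proof of Theorem 1.* Where $v$ is differentiable at $x$, the function $u(a(x),\cdot)$ touches $v$ from below at $x$ and has the same gradient there. Hence, uniformly,
$$\ell(a(x),\theta)=B(\theta,x)-\tfrac12(x-\theta)^\top\nabla^2u(a(x),x)(x-\theta)+o(|x-\theta|^2).$$
Put $\varphi_T(\theta,z)=h(\theta)k_T(\theta,z)$, extended by zero for $\theta\notin\Theta$. Apply Lemma 3 with $d=\epsilon z$ to the first term, and substitute $x=\theta+\epsilon z$ in the second. This gives
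$$\begin{aligned}T\,\mathrm R_h(T)={}&\int\!\!\int_0^1t\int\varphi_T(x-t\epsilon z,z)\,z^\top D^2v(dx)\,z\ dt\,dz\\&-\frac12\int\!\!\int_\Theta\varphi_T(x-\epsilon z,z)\,z^\top\nabla^2u(a(x),x)\,z\ dx\,dz+o(1).\end{aligned}$$

The function $|z|^2(1+|z|)^{-p-3}$ is integrable, $D^2v$ is finite, and the cell boundaries are null. By Lemma 4 and dominated convergence,
$$\lim_TT\,\mathrm R_h(T)=\frac12\int h(x)\operatorname{tr}\big(\Sigma(x)\,\mathsf H(dx)\big)=:\int h\,d\Gamma',\tag{3}$$
where, for $x\in Q$,
$$\Sigma(x)=\int zz^\top k(x,z)\,dz=F_{w_Q}(x)^{-1}+\delta^2\,\mathbb E[(U-x)(U-x)^\top].$$
We have $\Gamma'\ge\Gamma$. By Lemma 2, $\Gamma'(\Theta)\le\Gamma(\Theta)+\eta$ for small $r$ and $\delta$. This proves the first claim.

Equation (3) says that $T\,\mathrm R_\theta(T)\,d\theta\to\Gamma'$ weakly on $\bar\Theta$, and $\Gamma'\to\Gamma$ as $r,\delta\to0$. Weak convergence of finite measures on $\bar\Theta$ is metrizable, so a diagonal choice of $r_T,\delta_T$ gives the second claim. ∎

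**Remark 2** (Finite-time bound). Use the uniform design on $\mathcal I_0$ throughout and take $\delta=1$. By Taylor's theorem, $\ell(a(x),\theta)\le B(\theta,x)+\Lambda|x-\theta|^2/2$. Lemmas 3 and 4(i) and Proposition 11(i) then give, for every $T$,
$$\mathrm R_h(T)\le C\,\|h\|_\infty\big(\sup|\nabla u|+\Lambda\big)/T .$$
The constant $C$ depends only on the arms and on $\Theta$. In particular, it does not depend on the number of decisions.

## 3 Lower Bound of Bayesian Simple Regret

**Theorem 5** (Lower bound for an arbitrary algorithm). Under Assumptions 1 and 2, every sequence of algorithms, including those that know $h$, satisfies
$$\liminf_{T\to\infty}T\,\mathrm R_h(T)\ge\int h\,d\Gamma .$$

Write $\lambda_T(d\theta)=T\,\mathrm R_\theta(T)\,d\theta$. For $b\in\mathbb R^p$, let $j_b(\theta)=\max_ib^\top F_i(\theta)b$. This is the most information that one draw can give in the direction $b$. The next two lemmas treat the two parts of $\Gamma$, and are proved in Appendix C. In both, $\varphi\ge0$ is continuous with compact support in $\Theta$.

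**Lemma 6** (Smooth part). $\ \liminf_T\int\varphi\,d\lambda_T\ge\int\varphi\gamma\,d\theta$.

**Lemma 7** (Directional bound). For every unit vector $b$ and every $\eta>0$,
$$\liminf_T\int\varphi\,d\lambda_T+\frac\Lambda\eta\int\varphi\,d\theta\ \ge\ \frac12\int\varphi\,\frac{(b^\top\xi)^2}{j_b+\eta}\,d\sigma .$$

The error term in Lemma 7 is large for small $\eta$. It is absolutely continuous, however, so it does not affect the singular part.

*Proof of Theorem 5.* Assume that the lower limit is finite, and pass to a subsequence attaining it. The measures $\lambda_T$ are then locally bounded on the open set $O=\{\theta\in\Theta:h(\theta)>0\}$. Along a further subsequence they converge vaguely on $O$ to a measure $\lambda$, and $\lim T\,\mathrm R_h(T)\ge\int_Oh\,d\lambda$.

Let $E$ be a Lebesgue-null Borel set that carries $\sigma$. Lemma 6 gives $\lambda\ge\gamma\,d\theta$ on $O\setminus E$. Lemma 7 gives
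$$\lambda\ge\frac{(b^\top\xi)^2}{2(j_b+\eta)}\,\sigma\quad\text{on }O\cap E.$$
Take the supremum over a countable dense set of pairs $(b,\eta)$. By Lemma 12(iii), $\lambda\ge\frac12V_\theta(\xi\xi^\top)\sigma$ on $O\cap E$. Thus $\lambda\ge\Gamma$ on $O$. ∎

**Corollary 8** (Optimality does not depend on the prior). Suppose that $h>0$ on $\bar\Theta$ and that an algorithm satisfies $T\,\mathrm R_h(T)\to\int h\,d\Gamma$. Then $T\,\mathrm R_{h'}(T)\to\int h'\,d\Gamma$ for every continuous prior density $h'$.

*Proof.* Choose $c>0$ with $h-ch'>0$. Apply Theorem 5 to $h'$ and to the normalized $h-ch'$. ∎

In particular, the Bayes-optimal policy for one positive prior is asymptotically optimal for every other continuous prior.

## 4 Applications

### 4.1 Explicit constants

For finite $\mathcal D$, let $g_{ab}=\nabla u(a,\cdot)-\nabla u(b,\cdot)$ and $\Theta_{ab}=\{\theta\in\Theta:\mathcal D^*(\theta)=\{a,b\}\}$. "Area" means $(p-1)$-dimensional Hausdorff measure.

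**Corollary 9** (Finitely many decisions). Suppose that $g_{ab}\ne0$ on $\Theta_{ab}$, and that the set where three or more decisions are optimal has zero area. Then
$$C_{\rm opt}=\frac12\sum_{\{a,b\}}\int_{\Theta_{ab}}V_\theta(g_{ab}g_{ab}^\top)\,\frac{h}{|g_{ab}|}\,d\,\mathrm{area}.\tag{4}$$

*Proof.* Near a point with a unique optimum $a$, we have $v=u(a,\cdot)$, so $\mathsf H=0$. Near a point of $\Theta_{ab}$, we have $v=u(b,\cdot)+(u(a,\cdot)-u(b,\cdot))^+$. There $\mathsf H$ equals $g_{ab}g_{ab}^\top/|g_{ab}|$ times area on $\Theta_{ab}$. The remaining set is null by Proposition 11(iv). ∎

**Example 2** (Bernoulli best arm identification). At a tie of two arms with mean $m$, we have $V_\theta(g_{ab}g_{ab}^\top)=4m(1-m)$. With $m_i=\max_{j\ne i}\theta_j$, (4) becomes
$$C_{\rm opt}=\sum_i\int m_i(1-m_i)\,h(\theta)\big|_{\theta_i=m_i}\,d\theta_{\setminus i}.$$
This is the constant conjectured by Komiyama et al. (2021). It equals $(K-1)/(K+1)$ for the uniform prior.

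**Example 3** (Linear and combinatorial exploration). Let $\mathcal I\subset\mathbb R^p$ be compact and spanning, and let arm $x$ return $N(x^\top\theta,1)$. Let $\mathcal D$ be the vertex set of a polytope, with $u(a,\theta)=a^\top\theta$. Three vertices are never collinear, so Corollary 9 applies. By Lemma 12(iii),
$$V_\theta(g_{ab}g_{ab}^\top)=\|a-b\|_{\mathcal I}^2,$$
where $\|\cdot\|_{\mathcal I}$ is the norm with unit ball $\operatorname{conv}(\mathcal I\cup-\mathcal I)$.

**Example 4** (Episodic reinforcement learning). Consider a Markov decision process with finitely many stages, states and actions, and a known initial law of full support. Each stage-state-action triple $x$ has its own unknown Bernoulli reward and transition law. Suppose that all these probabilities are bounded away from zero and one on $\Theta$.

A draw is one episode. The arms are the deterministic history-dependent policies, and the decisions are the deterministic Markov policies. Lemma 14 gives Assumption 2.

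The gradient of the value of $a$ with respect to the mean rewards is its occupancy measure $d_a$. The $d_a$ are distinct vertices of the occupancy polytope, so Corollary 9 applies. The gradient with respect to the transition law at $x$ is $d_a(x)$ times the next-stage value, which is the same for all optimal policies. The Fisher information is block diagonal, and block $x$ is proportional to the probability of visiting $x$. Therefore (4) holds with
$$V_\theta(g_{ab}g_{ab}^\top)=\inf_\omega\sum_x\frac{(d_a(x)-d_b(x))^2\,\mathrm{Var}_x}{\omega(x)} .$$
Here $\omega$ ranges over the positive occupancy measures, and $\mathrm{Var}_x$ is the variance of the reward plus the optimal next-stage value at $x$.

**Example 5** (Policy learning without a margin condition). A treatment has unknown benefit $\theta\in\mathbb R$, measured by a single arm. Its cost $Y$ varies across individuals and has a known bounded law. A rule $\pi$, with values in $[0,1]$, earns $\mathbb E[\pi(Y)(\theta-Y)]$. We identify the rule with the pair $(\mathbb E\,\pi(Y),\mathbb E\,Y\pi(Y))$, which ranges over a compact set. Then $v(\theta)=\mathbb E(\theta-Y)^+$, and $D^2v$ is the law of $Y$. Hence
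$$C_{\rm opt}=\mathbb E\Big[\frac{h(Y)}{2F(Y)};\ Y\in\Theta\Big],$$
whether that law is discrete, absolutely continuous or of Cantor type.

### 4.2 Optional stopping

Now let a draw of arm $i$ cost $c_i(\theta)$, a positive continuous function on $\mathcal I\times\bar\Theta$. The forecaster stops at a time $\tau$ of its choice, and its decision $J$ is applied to $N$ individuals. Its Bayesian cost is
$$\mathrm{Cost}_h(N)=\int\mathbb E_\theta\Big[\sum_{t\le\tau}c_{I(t)}(\theta)+N\ell(J,\theta)\Big]h(\theta)\,d\theta .$$
Let $\gamma_c$ be the function $\gamma$ of (1), computed with $F_i/c_i$ in place of $F_i$.

**Theorem 10** (Stopping removes the singular part). Under Assumptions 1 and 2,
$$\inf_{\text{algorithms}}\mathrm{Cost}_h(N)=2\sqrt N\int\sqrt{\gamma_c(\theta)}\,h(\theta)\,d\theta+o(\sqrt N).$$
A prior-free two-stage algorithm attains this value.

The proof is in Appendix D. For comparison, with unit costs the best predetermined sample size costs $2\sqrt{NC_{\rm opt}}+o(\sqrt N)$ by (2). So when $C_{\rm opt}>0$, stopping improves the order of the cost if and only if $h\,d\Gamma$ is purely singular.

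## 5 Conclusion and Discussion

We have determined the optimal Bayesian simple regret of regular parametric adaptive experiments, for arbitrary decision sets. Three conclusions hold in this generality.

- The $1/T$ bound needs no margin condition. It holds because the value function has finite total curvature.
- At first order, knowing the prior and adapting more than once bring no benefit.
- A fixed budget pays for all of the curvature, whereas a sequential experiment pays only for its absolutely continuous part.

Apart from Remark 2, the results are asymptotic in $T$ for a fixed model. We have not studied the cost of computing the designs. Growing dimension and models with degenerate Fisher information remain open.

## References

- Alberti, G. (1993). Rank one property for derivatives of functions with bounded variation. *Proc. Roy. Soc. Edinburgh A* 123.
- Ambrosio, L., Fusco, N., Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford.
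- Armstrong, T. (2022). Asymptotic efficiency bounds for a class of experimental designs. Preprint.
- Atsidakou, A., Katariya, S., Sanghavi, S., Kveton, B. (2022). Bayesian fixed-budget best-arm identification. arXiv:2211.08572.
- Bourgain, J., Brezis, H., Mironescu, P. (2001). Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*.
- Chaloner, K., Verdinelli, I. (1995). Bayesian experimental design: a review. *Statist. Sci.* 10.
- Chernoff, H. (1953). Locally optimal designs for estimating parameters. *Ann. Math. Statist.* 24.
- Dávila, J. (2002). On an open question about functions of bounded variation. *Calc. Var.* 15.
- Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23.
- Evans, L., Gariepy, R. (1992). *Measure Theory and Fine Properties of Functions*. CRC.
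- Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Hirano, K., Porter, J. (2009). Asymptotics for statistical treatment rules. *Econometrica* 77.
- Hu, Y., Kallus, N., Mao, X. (2022). Fast rates for contextual linear optimization. *Management Sci.* 68.
- Kato, M. (2025). Minimax and Bayes optimal best-arm identification. arXiv:2506.24007.
- Komiyama, J., Ariu, K., Kato, M., Qin, C. (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.
- Komiyama, J., Tsuchiya, T., Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. arXiv:2206.04646.
- Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15.
- Liang, A., Mu, X., Syrgkanis, V. (2022). Dynamically aggregating diverse information. *Econometrica* 90.
- Osband, I., Russo, D., Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.
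- Qin, C., Russo, D. (2024). Optimizing adaptive experiments: a unified approach to regret minimization and best-arm identification. arXiv:2402.10592.
- Russo, D., Van Roy, B. (2018). Learning to optimize via information-directed sampling. *Oper. Res.* 66.
- Schervish, M. (1989). A general method for comparing probability assessors. *Ann. Statist.* 17.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge.
- Wagenmaker, A., Simchowitz, M., Jamieson, K. (2021). Task-optimal exploration in linear dynamical systems. *ICML*.

## Appendix A: General Lemmas

**Proposition 11** (Second derivatives of convex functions). Let $f$ be convex and Lipschitz on $\Theta$.

(i) $D^2f$ is a measure with positive semidefinite values (Evans and Gariepy, 1992, §6.3). Moreover, $\operatorname{tr}D^2f(\Theta)\le C_\Theta\operatorname{Lip}(f)$, as one sees by extending $f$ to $\mathbb R^p$ and integrating by parts against a cutoff.

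(ii) (Alexandrov; ibid., §6.4.) At almost every point, $f$ has a second-order Taylor expansion. Its matrix is the density of the absolutely continuous part of $D^2f$.

(iii) (Alberti, 1993.) The density of the singular part of $D^2f$ with respect to its trace has rank one, almost everywhere for that trace.

(iv) $D^2f$ vanishes on sets of zero area (Ambrosio et al., 2000, Lemma 3.76).

Let $\mathcal M(\theta)=\operatorname{conv}\{F_i(\theta):i\in\mathcal I\}$, a compact set. Let $F_0$ be the information of the uniform design on $\mathcal I_0$, and put $c_0=\sup_\theta\|F_0(\theta)^{-1}\|<\infty$.

**Lemma 12** (The design criterion). For positive semidefinite $A$:

(i) $V_\theta(A)$ is jointly continuous, and its infimum may be restricted to one fixed countable set $\mathcal W$ of designs.

(ii) $\operatorname{tr}((M+\eta\,\mathrm{Id})^{-1}A)\ge V_\theta(A)/(1+c_0\eta)$ for $M\in\mathcal M(\theta)$ and $\eta>0$.

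(iii) (Elfving's duality.) $V_\theta(\xi\xi^\top)=\sup_{b\ne0}(b^\top\xi)^2/j_b(\theta)$ for every $\xi\in\mathbb R^p$.

*Proof.* For $M\in\mathcal M(\theta)$ and $0<\eta<1$, the matrix $M_\eta=(1-\eta)M+\eta F_0$ is the information of a design, and it dominates $(1-\eta)M$.

(i) The function $\min_M\operatorname{tr}(M_\eta^{-1}A)$ is continuous in $(\theta,A)$ and lies between $V_\theta(A)$ and $V_\theta(A)/(1-\eta)$. So $V$ is a locally uniform limit of continuous functions. For $\mathcal W$, take rational weights on a countable dense set of arms containing $\mathcal I_0$.

(ii) We have $M+\eta\,\mathrm{Id}\preceq M+c_0\eta F_0$, which is $1+c_0\eta$ times the information of a design.

(iii) Let $G(M)=\sup_b(2b^\top\xi-b^\top Mb)$, which equals $\xi^\top M^{-1}\xi$ for invertible $M$. Since $G(M_\eta)\le G(M)/(1-\eta)$, we have $V_\theta(\xi\xi^\top)=\inf_{\mathcal M(\theta)}G$. By the minimax theorem this is $\sup_b(2b^\top\xi-j_b)$. Now optimize the length of $b$. ∎

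**Lemma 13** (Local likelihood under adaptive sampling). Fix $\theta\in\Theta$ and $\rho\ge1$, and consider algorithms that make at most $\rho T$ draws. Put
$$S_T=\epsilon\sum_ts_{I(t)}(X(t)),\qquad M_T=\epsilon^2\sum_tF_{I(t)}(\theta).$$
Let $Z_T(z)$ be the likelihood ratio of the history under $\theta+\epsilon z$ against $\theta$.

(i) Under $\theta$, the sequence $S_T$ is tight and $\log Z_T(z)=z^\top S_T-\frac12z^\top M_Tz+o_P(1)$. Every weak limit point of $Z_T(z)$ has mean one.

(ii) Suppose that there are $T$ draws, together with an independent signal $Y\sim N(b^\top\theta',1/(\eta T))$ when the parameter is $\theta'$. Then any tests $\pi_T\in[0,1]$ satisfy, for $r>0$,
$$\liminf_T\big(\mathbb E_{\theta+\epsilon rb}[1-\pi_T]+\mathbb E_{\theta-\epsilon rb}[\pi_T]\big)\ge2\Phi\big(-r\sqrt{j_b(\theta)+\eta}\big),$$
where $\Phi$ is the standard normal distribution function.

*Proof.* (i) The scores $s_t=s_{I(t)}(X(t))$ are martingale differences with bounded variances, so $S_T$ is tight. Let
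$$W_t=2\Big(\sqrt{p_{I(t),\theta+\epsilon z}/p_{I(t),\theta}}\,(X(t))-1\Big).$$
Conditionally on the past and on $I(t)$, Assumption 2(a) gives, uniformly,
$$\mathbb E(W_t-\epsilon z^\top s_t)^2=o(\epsilon^2),\qquad \mathbb E\,W_t=-\tfrac14\epsilon^2z^\top F_{I(t)}z+o(\epsilon^2).$$
By orthogonality of martingale increments, $\sum W_t=z^\top S_T-\frac14z^\top M_Tz+o_P(1)$. Uniform integrability and the martingale weak law give $\sum W_t^2=z^\top M_Tz+o_P(1)$ and $\max|W_t|=o_P(1)$. Expanding $\log Z_T=2\sum\log(1+W_t/2)$ yields the formula.

For the last claim, enlarge the experiment. Add draws until there are exactly $\lfloor\rho T\rfloor$. Attach to each draw of arm $i$ an independent Gaussian shift observation with information $C\,\mathrm{Id}-F_i(\theta)$, for a large constant $C$. The expansion still holds, and $M_T$ is now deterministic. By the martingale central limit theorem and Le Cam's first lemma, the law under $\theta+\epsilon z$ is contiguous to the law under $\theta$. Contiguity passes to the original history. By the same lemma, limit points of $Z_T(z)$ have mean one.

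(ii) Restrict the parameter to the line $\theta+\mathbb Rb$, and view $Y$ as the average of $T$ signals of information $\eta$. Attach to each draw of arm $i$ a further Gaussian signal of information $j_b(\theta)-b^\top F_i(\theta)b$. Every round now has information exactly $j=j_b(\theta)+\eta$, so the normalized score converges in law to $S\sim N(0,j)$.

The sum of the two errors is at least the mean, under $\theta$, of the smaller of the two likelihood ratios. By the expansion and Fatou's lemma, its lower limit is at least
$$\mathbb E\exp(-r|S|-r^2j/2)=2\Phi(-r\sqrt j).\qquad∎$$

**Lemma 14** (Exponential families). Suppose that each arm belongs to a regular minimal exponential family, common to all arms if $\mathcal I$ is infinite, and has mean parameter $m_i(\theta)$. Suppose that $m_i$ and its derivative $\dot m_i$ are jointly continuous on $\mathcal I\times\bar\Theta$, with $m_i$ in the open mean space. Suppose also that $(m_i)_{i\in\mathcal I_0}$ is injective with injective derivative on $\bar\Theta$. Then Assumption 2 holds.

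*Proof.* Part (a) holds because the square-root densities are smooth on compact sets of mean parameters. We have $F_i=\dot m_i^\top C_i^{-1}\dot m_i$, where $C_i$ is the covariance of the sufficient statistic.

For (b), let $m$ collect the $m_i$ over the support of $w$, and let $\hat m$ be its empirical version. By compactness, $|m(\theta)-m(\theta')|\ge c|\theta-\theta'|$. Let $\tilde\theta$ minimize $|\hat m-m(\cdot)|$ over $\bar\Theta$. Let $\bar\theta_n$ be the weighted least squares fit with weights $w_iC_i(\tilde\theta)^{-1}$.

Both estimates are within $C|\hat m-m(\theta)|$ of $\theta$, which gives the moment bound. If $\theta_n\to\theta\in\Theta$, then $\bar\theta_n$ is interior with probability tending to one. Its first-order condition gives
$$\sqrt n(\bar\theta_n-\theta_n)=F_w^{-1}\sum_iw_i\dot m_i^\top C_i^{-1}\sqrt n\big(\hat m_i-m_i(\theta_n)\big)+o_P(1)\Rightarrow N(0,F_w^{-1}).\qquad∎$$

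## Appendix B: Lemmas for Upper Bound

*Proof of Lemma 2.* Let $\nu=d\theta+\sigma$, and let $\gamma_w=d\Gamma_w/d\nu\in L^1(\nu)$. By Lemma 12(i) and the choice of $a(\cdot)$, we have $d\Gamma/d\nu=\inf_{w\in\mathcal W}\gamma_w$. Given $\eta>0$, choose a finite set $\mathcal W_0\subset\mathcal W$ with $\int\min_{\mathcal W_0}\gamma_w\,d\nu\le\Gamma(\Theta)+\eta$. As $r\to0$,
$$\sum_Q\min_{\mathcal W_0}\int_Q\gamma_w\,d\nu\to\int\min_{\mathcal W_0}\gamma_w\,d\nu .$$
Indeed, this is clear when the $\gamma_w$ are uniformly continuous. Such functions are dense in $L^1(\nu)$, and both sides are $1$-Lipschitz in each $\gamma_w$. This bounds the upper limit. The reverse inequality follows from $\Gamma_w\ge\Gamma$. ∎

*Proof of Lemma 3.* For smooth $v$, we have $B(\theta,\theta+d)=\int_0^1t\,d^\top\nabla^2v(\theta+td)\,d\ dt$, and the claim follows from Fubini's theorem.

For general $v$, first let $\varphi$ be continuous with compact support in $\Theta\cap(\Theta-d)$. By convexity, the segments involved stay in a compact subset of $\Theta$. Under mollification, $v$ converges locally uniformly, $\nabla v$ converges in $L^1_{\rm loc}$, and $D^2v$ converges vaguely. So the identity holds for such $\varphi$. Both sides are integrals of $\varphi$ against finite signed measures on $\Theta\cap(\Theta-d)$, and these measures therefore coincide. ∎

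*Proof of Lemma 4.* Put $\zeta=(\bar\theta-\theta)/\epsilon$. Then $(\hat\theta-\theta)/\epsilon=(1-\delta\epsilon)\zeta+\delta(U-\theta)$, so
$$k_T(\theta,z)=\delta^{-p}\,\mathbb E_\theta\,g\Big(\theta+\frac{z-(1-\delta\epsilon)\zeta}{\delta}\Big).$$
Convexity of $\Theta$ gives the support claim.

The law of $\zeta$ is a mixture over the finitely many designs $w_Q$, so its moment of order $p+3$ is uniformly bounded. Since $k_T(\theta,z)\le C\,\mathbb P_\theta(|\zeta|\ge|z|-\operatorname{diam}\Theta)$, Markov's inequality gives (i).

In (ii), the first stage selects $Q$ with probability tending to one. Hence $\zeta\Rightarrow G$, and the claim follows because $g$ is bounded and continuous. ∎

## Appendix C: Lemmas for Lower Bound

### C.1 Smooth part

*Proof of Lemma 6.* Let $q$ be the $N(0,\eta^{-1}\mathrm{Id})$ density, and extend all integrands by zero outside $\Theta$. Then
$$\int\varphi\,d\lambda_T=\int\Psi_T(\theta)\,d\theta,\qquad\Psi_T(\theta)=\int\varphi(\theta+\epsilon z)\,T\,\mathrm R_{\theta+\epsilon z}(T)\,q(z)\,dz .$$
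Fix a point $\theta\in\Theta$ at which $v$ has a second-order expansion. We show that
$$\liminf_T\Psi_T(\theta)\ge\varphi(\theta)\gamma(\theta)/(1+c_0\eta).\tag{5}$$
The lemma then follows from Fatou's lemma and $\eta\downarrow0$.

*Step 1: the local loss.* Write $J=J(T)$ and $L_T(z)=T\ell(J,\theta+\epsilon z)$. For fixed $z$, uniformly in the value of $J$,
$$L_T(z)=\alpha_T+\beta_T^\top z+\tfrac12z^\top H(J,\theta)z+o(1),$$
where $\alpha_T=T\ell(J,\theta)$ and $\beta_T=\sqrt T\,\nabla\ell(J,\theta)$.

For small $d$ and all $a$, we have $0\le\ell(a,\theta+d)\le\ell(a,\theta)+\nabla\ell(a,\theta)^\top d+C|d|^2$. Taking $C$ large and $d=-\nabla\ell(a,\theta)/(2C)$ gives $|\beta_T|^2\le4C\alpha_T$.

*Step 2: passage to the limit.* Take a subsequence attaining the lower limit in (5). Along a further subsequence, the vector
$$\Big(S_T,\ M_T,\ J,\ \alpha_T,\ \frac{\beta_T}{1+\sqrt{\alpha_T}}\Big)$$
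converges in law under $\theta$, with $\alpha_T$ regarded as an element of $[0,\infty]$. Denote the first four limits by $(S,M,a,\alpha)$. Then $M\in\mathcal M(\theta)$.

For each $z$, the pair $(Z_T(z),L_T(z))$ converges in law to $(Z(z),L(z))$, where $Z(z)=\exp(z^\top S-\frac12z^\top Mz)$. There are two cases for $L$.

- On $\{\alpha=\infty\}$, the bound on $\beta_T$ gives $L\equiv\infty$.
- On $\{\alpha<\infty\}$, we have $a\in\mathcal D^*(\theta)$, and $L$ is a nonnegative quadratic with Hessian $H(a,\theta)$.

Since $T\,\mathrm R_{\theta+\epsilon z}(T)\ge\mathbb E_\theta[Z_T(z)L_T(z)]$, Fatou's lemma gives
$$\liminf_T\Psi_T(\theta)\ge\varphi(\theta)\ \mathbb E\int L(z)Z(z)q(z)\,dz .$$

*Step 3: the Gaussian posterior.* The function $Zq$ equals $\bar Z=\int Zq$ times a Gaussian density with covariance $(M+\eta\,\mathrm{Id})^{-1}$. On $\{\alpha<\infty\}$, the mean of $L$ under this density is its value at the center, which is nonnegative, plus
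$$\tfrac12\operatorname{tr}\big((M+\eta\,\mathrm{Id})^{-1}H(a,\theta)\big).\tag{6}$$
By Lemma 12(ii), (6) is at least $\gamma(\theta)/(1+c_0\eta)$. By Lemma 13(i), $\mathbb E\bar Z=1$. This proves (5). ∎

### C.2 Singular part

*Proof of Lemma 7.* Write $\theta=y+tb$ with $y\perp b$. Let $\mu_y$ be the second derivative of the strictly convex function $t\mapsto f(y+tb)$, a measure on the open interval $\{t:y+tb\in\Theta\}$. Integrating by parts along each line shows that $\mu_y(dt)\,dy$ is the measure $b^\top D^2f\,b$. In particular,
$$\mu_y(dt)\,dy\ \ge\ (b^\top\xi)^2\sigma .\tag{7}$$

*Step 1: making the loss convex.* Introduce an independent signal $Y\sim N(b^\top\theta,1/(\eta T))$, and put
$$\psi(t)=\ell(J,y+tb)+\Lambda(t-Y)^2 .$$
This random function is determined by $y$, $J$ and $Y$. It is nonnegative. The difference $\psi(t)-f(y+tb)$ has second derivative $\Lambda-b^\top\nabla^2u(J,y+tb)\,b\ge0$, so $\psi$ is strictly convex with $\psi''\ge\mu_y$. Also,
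$$T\,\mathbb E_{y+tb}[\psi(t)]=T\,\mathrm R_{y+tb}(T)+\Lambda/\eta .\tag{8}$$

*Step 2: a test for each threshold.* Define
$$\pi(s)=\frac{\psi'(s-)^-}{\psi'(s-)^-+\psi'(s+)^+},\qquad 0/0:=0,$$
where the superscripts denote negative and positive parts. Let $\hat t$ minimize $\psi$ on the closed interval. Then $\pi(s)=1$ for $s<\hat t$ and $\pi(s)=0$ for $s>\hat t$. At $s=\hat t$, the value $\pi(s)$ divides any jump of $\psi'$ between the two sides. Integrating $\psi''\ge\mu_y$ twice from $\hat t$, and using $\psi(\hat t)\ge0$, gives
$$\psi(t)\ge\int\big[(t-s)^+(1-\pi(s))+(s-t)^+\pi(s)\big]\,\mu_y(ds).\tag{9}$$

*Step 3: summing the testing errors.* Multiply (9) by $T\varphi(y+tb)$, take the expectation under $y+tb$, and integrate over $t$ and $y$. Put $x=y+sb$, and substitute $t=s\pm\epsilon r$. By (8) and Tonelli's theorem, $\int\varphi\,d\lambda_T+(\Lambda/\eta)\int\varphi\,d\theta$ is at least
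$$\iint\!\int_0^\infty r\Big(\varphi(x+\epsilon rb)\,\mathbb E_{x+\epsilon rb}[1-\pi(s)]+\varphi(x-\epsilon rb)\,\mathbb E_{x-\epsilon rb}[\pi(s)]\Big)dr\ \mu_y(ds)\,dy .$$
For fixed $(y,s,r)$, the statistic $\pi(s)$ is a test covered by Lemma 13(ii) at the point $x$. By Fatou's lemma, the lower limit is at least
$$\iint\varphi(x)\int_0^\infty2r\,\Phi\big(-r\sqrt{j_b(x)+\eta}\big)\,dr\ \mu_y(ds)\,dy=\iint\frac{\varphi(x)}{2(j_b(x)+\eta)}\,\mu_y(ds)\,dy .$$
Inequality (7) completes the proof. ∎

## Appendix D: Proof of Theorem 10

Put $T=\lfloor\sqrt N\rfloor$. Since $N/T^2\to1$, it suffices to study the normalized cost $T^{-1}\sum_tc_{I(t)}(\theta)+T\ell(J,\theta)$.

**Upper bound.** Choose the selection $a(\cdot)$ to attain the minimum in $\gamma_c$, and define $\mathsf H$ and $\Gamma_w$ from it. Let $c_w=\sum_iw_ic_i$. For $w\in\mathcal W$ and rational $n>0$, put
$$\Gamma_{w,n}=n\,c_w(\theta)\,d\theta+\Gamma_w/n .$$
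Run Algorithm 1 with $\lfloor n_QT\rfloor$ second-stage rounds in cell $Q$. The covariance in Lemma 4 becomes $F_{w_Q}^{-1}/n_Q$, and the first stage costs $o(T)$. As in (3), the normalized Bayesian cost converges to
$$\sum_Q\int_Qh\,d\Gamma_{w_Q,n_Q}+O(\delta^2).$$

Consider the infimum over $(w,n)$ of the densities of $\Gamma_{w,n}$. On the singular part it is zero, as $n\to\infty$ shows. On the absolutely continuous part it is
$$\inf_w\sqrt{2\operatorname{tr}\big((F_w/c_w)^{-1}H(a(\theta),\theta)\big)}=2\sqrt{\gamma_c(\theta)},$$
because $F_w/c_w=\sum_i(w_ic_i/c_w)(F_i/c_i)$. The proof of Lemma 2 applies unchanged to the countable family $\Gamma_{w,n}$. The diagonal argument of Theorem 1 then gives the upper bound.

**Lower bound.** Follow the proof of Lemma 6, with the normalized cost in place of $T\ell$. Fix $\rho\ge1$, and let $E_T$ be the event that more than $\rho T$ draws are made. This event is determined by the first $\lfloor\rho T\rfloor$ rounds, to which Lemma 13(i) applies.

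On $E_T$, the normalized cost is at least $\rho\min c$. Off $E_T$, under $\theta+\epsilon z$, it equals $\kappa_T+L_T(z)+o(1)$, where
$$\kappa_T=T^{-1}\sum_{t\le\min(\tau,\rho T)}c_{I(t)}(\theta).$$
Append $\kappa_T$ and the indicator of $E_T$ to the vector in Step 2, with $J$ set to a fixed decision on $E_T$.

The limits satisfy $M\in\kappa\operatorname{conv}\{F_i/c_i\}$. As in Lemma 12(ii), the quantity (6) is then at least $\gamma_c/(\kappa+c_1\eta)$, where $c_1=c_0\max c$. Moreover,
$$\kappa+\frac{\gamma_c}{\kappa+c_1\eta}\ge2\sqrt{\gamma_c}-c_1\eta .$$
Step 3 therefore gives
$$\liminf_T\Psi_T(\theta)\ge\varphi(\theta)\min\big\{\rho\min c,\ 2\sqrt{\gamma_c(\theta)}-c_1\eta\big\}.$$
Apply Fatou's lemma in $\theta$, and let $\rho\uparrow\infty$, $\eta\downarrow0$ and $\varphi\uparrow h$. ∎
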